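# Maximum Flow Time on Uniform Machines with and without Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Job size predictions with multiplicative error $\eta$ allow an $O(\min\{\log\eta,\log m\})$-competitive makespan on $m$ uniformly related machines. We ask what can be promised to every job when jobs keep arriving, and study the maximum flow time without speed augmentation. With preemption, we determine the non-clairvoyant competitive ratio up to an absolute constant for every vector of machine speeds. First-in-first-out (FIFO) attains it, randomization does not help, and the worst case is $\Theta(\log m)$. With restarts in place of preemption, predictions are indispensable. We give a deterministic non-preemptive $O(\eta^2\log 2\eta)$-competitive algorithm that does not know $\eta$, and an $\Omega(\eta^2)$ lower bound for randomized algorithms with restarts. Finally, we prove a lower bound of $\Omega(\min\{\eta,\log m/\log\log m\})$ even with preemption. The logarithmic dependence on the error therefore cannot be carried over from makespan to flow time.

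## Introduction

A scheduler seldom knows how long a job will take. The framework of algorithms with predictions asks how much of the resulting loss an imperfect estimate can recover (Purohit, Svitkina, and Kumar 2018; Lattanzi et al. 2020). For the makespan on uniformly related machines, the deterministic loss is $\Theta(\log m)$ (Shmoys, Wein, and Williamson 1995). Predictions that are correct within a factor $\eta$ reduce it to $O(\min\{\log\eta,\log m\})$ (Zhao, Li, and Zomaya 2022).

The clusters and factories that motivate these results receive jobs continually. There the makespan says little, since it allows an early job to wait until the end of the schedule. The corresponding guarantee for a running system bounds the *maximum flow time*, the longest time between the release and the completion of a job. The two objectives coincide when all jobs are released together.

Makespan algorithms can afford to discard slow machines and to cancel jobs, at the price of a constant fraction of the capacity. Under a fully loaded stream, any recurring loss produces an unbounded backlog. Even with exact job sizes, a constant competitive ratio was obtained only by (Bansal and Cloostermans 2016). This work treats unknown and predicted sizes. Our bounds use a parameter $L\le 1+\log m$ of the speeds, defined in the next section. We prove the following.

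1. Preemptive FIFO is $20L$-competitive, and hence $O(\log m)$-competitive. (Theorem 1)
2. For every speed vector, every randomized non-clairvoyant algorithm has ratio $\Omega(L)$. (Theorem 14)
3. With predictions of unknown error, a non-preemptive algorithm is $O(\eta^2\log 2\eta)$-competitive on any number of machines. (Theorem 3)
4. Randomized algorithms have ratio $\Omega(\eta^2)$ with restarts, and $\Omega(\min\{\eta,\log m/\log\log m\})$ with preemption. (Theorems 15 and 16)

## Preliminaries

### Problem Definition

Machines $M_1,\dots,M_m$ have speeds $s_1\ge\dots\ge s_m>0$. We put $s_i=0$ for $i>m$ and $S(k)=\sum_{i\le k}s_i$. Finitely many jobs arrive online. Job $J_j$ appears at time $r_j$, and its size $p_j^*>0$ is revealed only at its completion time $C_j$. A machine runs at most one job at a time, and a job runs on at most one machine at a time. The objective is $F_{\max}=\max_j(C_j-r_j)$.

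With *preemption*, an interrupted job keeps its progress and may resume on any machine. With *restarts*, it loses its progress. A preemptive algorithm can simulate an algorithm with restarts.

The *depth* $L$ of the speed vector is the maximum length of a sequence $i_1<\dots<i_L\le m$ with
$$i_{t+1}\ge 2i_t\quad\text{and}\quad s_{i_{t+1}}\le s_{i_t}/2 .$$
Thus $L\le 1+\min\{\log m,\log(s_1/s_m)\}$, and the speeds $s_i=1/i$ have $L=1+\lfloor\log m\rfloor$. Logarithms are binary, and $x^+=\max\{x,0\}$.

### ML Oracle and Prediction Error

When predictions are available, $J_j$ arrives with a predicted size $p_j>0$. We adopt the error measure of (Zhao, Li, and Zomaya 2022):
$$\eta_j=\max\{p_j/p_j^*,\;p_j^*/p_j\},\qquad \eta=\max_j\eta_j .$$

### Performance Evaluation

Let $F^*$ be the optimal offline value without preemption. Restarts do not improve it. An algorithm is $c$-competitive if $\mathbb E[F_{\max}]\le cF^*$ on every instance, where the instance is fixed before any random choices. The algorithm and the optimum use the same speeds.

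Let $F^{\mathrm{pre}}\le F^*$ be the preemptive optimum. We analyze FIFO against $F^{\mathrm{pre}}$ and prove all lower bounds against $F^*$. These results therefore hold for either benchmark.

### Related Results

The makespan lower bound of (Shmoys, Wein, and Williamson 1995) gives a deterministic $\Omega(\log m)$ bound for our problem on particular speeds. The makespan algorithms with predictions were extended to jobs arriving over time in (Zhao, Li, and Zomaya 2024), still with the makespan objective.

For maximum flow time on identical machines, FIFO is $(3-2/m)$-competitive (Bender, Chakrabarti, and Muthukrishnan 1998). On uniform machines with exact sizes, (Anand et al. 2013) obtained a constant ratio with extra speed. The Double-Fit algorithm of (Bansal and Cloostermans 2016), which is the closest work to ours, is $13.5$-competitive without extra speed. On unrelated machines the ratio is $\Omega(m)$ even with exact sizes (Anand et al. 2013).

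Non-clairvoyant maximum flow time has been studied with setup times (Mäcker et al. 2017) and for parallel jobs on identical processors (Agrawal et al. 2026). Multiplicative errors have been studied for total flow time on one machine (Azar, Leonardi, and Touitou 2021, 2022). For our problem we know of no earlier logarithmic upper bound with unknown sizes, and no earlier bound in terms of $\eta$ alone.

## Online Scheduling Algorithms for Maximum Flow Time

### Algorithm Overview

We proceed in three stages. The first uses preemption and no predictions. The algorithm is FIFO, and the new ingredient is its analysis. We track the unfinished work of jobs older than each of $O(L)$ ages, and bound each of these backlogs through its two neighbours.

The second stage uses predictions and no preemption, and assumes upper bounds on $\eta$ and $F^*$. From Double-Fit it borrows batching and the comparison of backlogs on every prefix of the machines. It also uses slowest-first assignment (Aspnes et al. 1997) and the doubling of size estimates (Shmoys, Wein, and Williamson 1995; Zhao, Li, and Zomaya 2022). The new point is that an overdue job is moved to faster machines only when the slower ones carry enough actual work to pay for the move.

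The third stage removes the assumed bounds.

### Preemptive Scheduling without Predictions

> **Algorithm 1: FIFO**
>
> At every moment, sort the released unfinished jobs by release time, with ties broken in a fixed order. For each $i\le m$, run the $i$-th job on $M_i$.

The algorithm needs only the order of the speeds.

**Theorem 1** (Theorem 7 restated). *FIFO satisfies $F_{\max}\le 20L\cdot F^{\mathrm{pre}}$.*

### Non-Preemptive Scheduling with Predictions and Known Bounds

Algorithm 2 receives estimates $F^e$ and $\eta^e$, where $\eta^e\ge1$ is a power of two. Define
$$\mu=(\eta^e)^2,\qquad a_j=\min\{p_j/\eta^e,\;s_1F^e\},\qquad h_j=\max\{i: s_iF^e\ge a_j\}.$$
Job $J_j$ will run on one of $M_1,\dots,M_{h_j}$. Time is divided into *periods* of length $\Lambda=7\mu(1+\log\mu)F^e$. In the period starting at $t$, a job is *old* if $r_j<t-\Lambda$ and *new* if $t-\Lambda\le r_j<t$. Later jobs wait.

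> **Algorithm 2: One period with given estimates**
>
> For each round $r=0,\dots,\log\mu$, of length $7\mu F^e$:
>
> 1. Empty the lists of all machines. Give each unstarted old job the weight $2^ra_j$.
> 2. For $i=m,\dots,1$, add unlisted unstarted old jobs with $h_j\ge i$ to list $i$, one at a time. Stop when none is left or the list is *full*, meaning that its weight is at least $3\mu s_iF^e$.
> 3. Whenever $M_i$ is free during the round, start an unstarted job of list $i$. If there is none, start an unstarted new job with the smallest $h_j\ge i$, if one exists.
>
> If an old job is unfinished at the end of the period, output **no**. Otherwise begin the next period.

Running jobs continue across round and period boundaries.

**Theorem 2** (Theorem 10 restated). *Suppose $F^e\ge F^*$ and every job that Algorithm 2 starts has $\eta_j\le\eta^e$. Then it never outputs **no**, and $F_{\max}\le3\Lambda$.*

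### Non-Preemptive Scheduling with Predictions and Unknown η

After a wrong estimate, the backlog cannot simply be cleared, because new jobs may occupy the whole capacity. Algorithm 3 instead delays the rest of the input permanently.

> **Algorithm 3: Scheduling with unknown error**
>
> 1. Run the first job on $M_1$. Set $F^e$ and $D$ to its running time, and set $\eta^e=1$.
> 2. Run Algorithm 2 on the unstarted and future jobs, with release times $r_j+D$.
> 3. If it outputs **no**, let the running jobs finish. If this takes time $\omega$, increase $D$ by $3\Lambda+\omega$.
> 4. If a completed job has $\eta_j>\eta^e$, double $\eta^e$. Otherwise double $F^e$.
> 5. If needed, raise $F^e$ to the largest $p_j^*/s_1$ of a completed job. Return to step 2.

**Theorem 3** (Theorem 11 restated). *Algorithm 3 is non-preemptive and $O(\eta^2\log2\eta)$-competitive.*

## Analysis

We begin with FIFO. Scale sizes and times so that $F^{\mathrm{pre}}=1$. Fix an optimal preemptive schedule, and let $y_j(\tau)$ be the speed at which it processes $J_j$ at time $\tau$. For $\lambda\ge0$ define
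$$G(\lambda)=\sum_i(s_i-\lambda)^+,\qquad Q(\lambda,t)=\sum_{r_j\le t}\int_t^\infty (y_j(\tau)-\lambda)^+\,d\tau .$$

**Lemma 4** (Bounds on the arriving work). *For $t'\le t$ and $0\le\lambda'\le\lambda$,*
$$\sum_{t'<r_j\le t}(p_j^*-\lambda)^+\le (t-t')G(\lambda)+Q(\lambda,t)-Q(\lambda,t'),\tag{1}$$
$$0\le Q(\lambda',t)-Q(\lambda,t)\le G(\lambda')-G(\lambda).\tag{2}$$

*Proof.* The optimum runs each job for at most one time unit, so $(p_j^*-\lambda)^+\le\int(y_j-\lambda)^+$. Summed over $t'<r_j\le t$, these integrals equal
$$\int_{t'}^t\sum_j(y_j-\lambda)^+\,d\tau+Q(\lambda,t)-Q(\lambda,t').$$
The integrand is at most $G(\lambda)$, which gives (1). In (2), only times in $[t,t+1]$ contribute. At each such time, $M_i$ contributes between $0$ and $(s_i-\lambda')^+-(s_i-\lambda)^+$. □

**Lemma 5** (Choice of thresholds). *There are $\ell\le2L$, thresholds $s_1=\lambda_0>\dots>\lambda_\ell=0$, and integers $N_0=0$ and $N_1,\dots,N_\ell\ge1$ such that $G_g:=G(\lambda_g)=S(N_g)$ and*
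$$G_{g+1}-G_g\ge N_{g+1}\lambda_g/4\qquad(0\le g<\ell).\tag{3}$$

*Proof.* On $[0,s_1]$, the function $G$ decreases continuously and strictly from $S(m)$ to $0$. Given $\lambda_g>0$, let $k_g$ be the number of machines with speed at least $\lambda_g/2$. Put $N_{g+1}=\min\{2k_g,m\}$, and define $\lambda_{g+1}$ by $G(\lambda_{g+1})=S(N_{g+1})$. Then
$$G_{g+1}-G_g\ge S(k_g)-G(\lambda_g)=\sum_{i\le k_g}\min\{s_i,\lambda_g\}\ge k_g\lambda_g/2,$$
which gives (3).

If $\lambda_{g+1}>0$, then $2k_g<m$. Since $G(s_{2k_g+1})<S(2k_g)$, we get $\lambda_{g+1}<s_{2k_g+1}\le s_{k_g}$, and hence $k_{g+1}>2k_g$. The construction therefore stops at some $\lambda_\ell=0$. For $g+2<\ell$ we have $k_{g+2}>k_{g+1}$, so $s_{k_{g+2}}<\lambda_{g+1}/2<s_{k_g}/2$. The sequence $k_0,k_2,k_4,\dots$ shows that $L\ge\ell/2$. □

Let $W(t,\tau)$ be the work that FIFO has left at time $\tau$ on jobs released by time $t$. Put $u_g=10(\ell-g)$ and $Q_g(t)=Q(\lambda_g,t)$, and define
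$$E_g(t)=W(t,t+u_g)-Q_g(t),\qquad B_g=\sup_{t\in\mathbb R}E_g(t).$$
Each $B_g$ is finite. Define also
$$\alpha_g=10G_{g-1}+N_g\lambda_{g-1},\qquad \beta_g=10G_{g+1}-N_{g+1}\lambda_g-(G_{g+1}-G_g).$$

**Lemma 6** (Comparison of neighbouring backlogs). *For $0\le g\le\ell$,*
$$B_g\le\max\{B_{g-1}+\alpha_g,\;B_{g+1}-\beta_g\},$$
*where the first term is read as $0$ if $g=0$, and the second is omitted if $g=\ell$.*

*Proof.* Consider the jobs released by $t$ and unfinished at $t+u_g$. Call $t$ *sparse* if there are fewer than $N_g$ of them, or if $t$ precedes all releases. Call $t$ *starved* if one of them has received less than $\lambda_g$ work by $t+u_g$.

*Sparse times.* If $g=0$, then $E_0(t)=0$. Otherwise, separate the jobs released by $t-10$ from the later ones. Fewer than $N_g$ of the later jobs are unfinished, so
$$W(t,t+u_g)\le W(t-10,\,t-10+u_{g-1})+\sum_{t-10<r_j\le t}(p_j^*-\lambda_{g-1})^++N_g\lambda_{g-1}.$$
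By (1), the right side is at most $E_{g-1}(t-10)+\alpha_g+Q_{g-1}(t)$. By (2), $Q_{g-1}(t)\le Q_g(t)$. Hence $E_g(t)\le B_{g-1}+\alpha_g$.

*Starved times.* Here $g<\ell$. Let $h(\tau)$ be the position of the starved job in the FIFO order at time $\tau\in[t+u_{g+1},t+u_g]$. This job runs at speed $s_{h(\tau)}$, so $\int s_{h(\tau)}\,d\tau<\lambda_g$. All jobs ahead of it were released by $t$. The jobs released by $t$ are thus processed at a total rate of at least
$$S(h(\tau))\ge S(N_{g+1})-N_{g+1}s_{h(\tau)} .$$
Integrating gives
$$W(t,t+u_g)\le W(t,t+u_{g+1})-10G_{g+1}+N_{g+1}\lambda_g.$$
With (2), this yields $E_g(t)\le B_{g+1}-\beta_g$.

*Other times.* Let $t_0$ be the supremum of the sparse or starved times before $t$. If $t_0$ is itself sparse or starved, put $t_1=t_0$. Otherwise choose a sparse or starved $t_1<t_0$ with no release in $(t_1,t_0)$.

Consider $x\mapsto W(x,x+u_g)$ on $[t_1,t]$. No release time in $(t_1,t]$ is starved, so each job released there adds at most $(p_j^*-\lambda_g)^+$. Between releases the function does not increase. On $(t_0,t)$ it decreases at rate at least $S(N_g)=G_g$, because no time there is sparse. By (1),
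$$E_g(t)\le E_g(t_1)+(t_0-t_1)G_g .$$
Since $t_1$ can be taken arbitrarily close to $t_0$, the first two cases give the claim. □

**Theorem 7** (Performance bound for Algorithm 1). *FIFO satisfies $F_{\max}\le20L\cdot F^{\mathrm{pre}}$.*

*Proof.* By (3),
$$\beta_g-\alpha_{g+1}=9(G_{g+1}-G_g)-2N_{g+1}\lambda_g>0 .$$
Lemma 6 gives $B_\ell\le B_{\ell-1}+\alpha_\ell$. Suppose $B_{g+1}\le B_g+\alpha_{g+1}$. Then $B_{g+1}-\beta_g<B_g$, so $B_g$ is bounded by the first term in Lemma 6. Downward induction ends with $B_0\le0$. As $Q_0\equiv0$, we have $W(t,t+10\ell)=0$ for every $t$. Every flow time is therefore at most $10\ell\le20L$. □

We turn to Algorithm 2, under the assumptions of Theorem 2, and scale so that $F^e=1$. Every started job satisfies $a_j\le p_j^*\le\mu a_j$, and so runs for at most $\mu$ time. In the analysis we give size zero to every job that is never started. This does not change the execution.

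An optimal non-preemptive schedule runs every job of positive size on one of $M_1,\dots,M_{h_j}$. Let $q_i(t)\in[0,s_i]$ be the work that it performs on $M_i$ after time $t$ on jobs released before $t$. For $0\le k\le m$ and a period starting at $t$, put
$$U_k(t)=\sum_{i\le k}\bigl(q_i(t-\Lambda)+\mu s_i\bigr).$$
Counting the work of the optimum on $M_1,\dots,M_k$ gives
$$\sum_{J_j\text{ new},\ h_j\le k}p_j^*\le\Lambda S(k)+U_k(t+\Lambda)-U_k(t).\tag{4}$$

Let $V_k(t)$ be the total size of the unstarted old jobs with $h_j\le k$, plus the remaining work of the jobs running on $M_1,\dots,M_k$, as the period begins. We maintain
$$V_k(t)\le U_k(t)\qquad\text{for all }k.\tag{5}$$
Let $w_i$ be the remaining work of the job running on $M_i$ as the period begins, plus the total size of the old jobs that $M_i$ starts during the period.

**Lemma 8** (Bound on the work spent on old jobs). *If (5) holds at $t$, then $\sum_{i\le k}w_i\le U_k(t)$ for all $k$. Moreover, every round of the period lists all unstarted old jobs.*

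*Proof.* We use two observations. First, list $i$ has weight at most $4\mu s_i$, since each of its jobs weighs at most $\mu s_i$. Second, if $M_i$ leaves a listed job unstarted in some round, then it runs old jobs for at least $6\mu$ time in that round, so $w_i\ge6\mu s_i$.

Say that $k$ is *crossed* in a round if some unstarted old job with $h_j>k$ is not placed on any of the lists $k+1,\dots,m$. Put $f(k)=\sum_{i\le k}w_i-U_k(t)$. If $k$ is never crossed, all old jobs started on $M_1,\dots,M_k$ have $h_j\le k$. In that case (5) gives $f(k)\le0$.

Otherwise let $r$ be the first round in which $k$ is crossed. List $k+1$ is then full. Take the largest $k'$ for which lists $k+1,\dots,k'$ are all full, and put $\sigma=S(k')-S(k)$. Every job on these lists has $k<h_j\le k'$. Indeed, if $k'<m$, then list $k'+1$ is not full, and so it took all remaining jobs with $h_j>k'$.

If $r=0$, each of these machines either starts its whole list or leaves a job unstarted. In both cases $w_i\ge3\mu s_i$.

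If $r>0$, then $k$ was not crossed in round $r-1$. In that round the same jobs were therefore on lists among $k+1,\dots,k'$, with total weight at least $\frac32\mu\sigma$, and none of them was started. By the first observation, the machines holding them have total speed at least $\frac38\sigma$. The second observation applies to all these machines.

For every $r$ we conclude that
$$\sum_{k<i\le k'}w_i\ge\tfrac94\mu\sigma>(\mu+1)\sigma\ge U_{k'}(t)-U_k(t),$$
that is, $f(k')>f(k)$. So no maximizer of $f$ is ever crossed, and $f\le0$. Since $f(0)=0$, the index $0$ is a maximizer. It is never crossed, which is the second claim. □

**Lemma 9** (Preservation of the backlog bound). *If (5) holds at $t$, then all old jobs finish by $t+\Lambda$, and (5) holds at $t+\Lambda$.*

*Proof.* In the last round all unstarted old jobs are listed, and their weights bound their sizes from above. They finish within $\mu+4\mu<7\mu$ time.

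Fix $k$. Let $k'$ be the largest value $h_j\le k$ among the new jobs still unstarted at $t+\Lambda$, or $0$ if there is none. Machines $M_1,\dots,M_{k'}$ never idle during the period, and every new job that they start has $h_j\le k'$. By Lemma 8 and (4),
$$V_{k'}(t+\Lambda)=\sum_{i\le k'}w_i+\sum_{J_j\text{ new},\ h_j\le k'}p_j^*-\Lambda S(k')\le U_{k'}(t+\Lambda).$$
Passing from $k'$ to $k$ adds only running jobs to $V$, with remaining work at most $\mu(S(k)-S(k'))$. It adds at least this much to $U$. □

**Theorem 10** (Performance bound for Algorithm 2). *Suppose $F^e\ge F^*$ and every started job has $\eta_j\le\eta^e$. Then Algorithm 2 never outputs **no**, and*
$$F_{\max}\le3\Lambda=21(\eta^e)^2(1+2\log\eta^e)F^e.$$

*Proof.* Initially $V_k=0$, so Lemma 9 applies to every period. A job is released in one period, is new in the next, and is finished by the end of the third. □

**Theorem 11** (Performance bound for Algorithm 3). *Algorithm 3 is non-preemptive and satisfies $F_{\max}=O(\eta^2\log2\eta)F^*$.*

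*Proof.* Suppose a call outputs **no** at time $\tau$. The previous period, if any, ended successfully, so every unfinished job has shifted release time at least $\tau-3\Lambda$. After step 3, no remaining job has a shifted release time in the past. Each call thus receives a legal instance, whose optimum is at most $F^*$. Moreover, every job completed during the call or the subsequent wait has flow time at most the updated $D$. It follows that $F_{\max}$ is at most $F^*$ plus the sum of $3\Lambda+\omega$ over all calls, with $\omega=0$ for a successful call.

Clearly $\eta^e<2\eta$. By Theorem 10, $F^e$ is doubled only when $F^e<F^*$. Step 5 never raises it above $F^*$. Hence $F^e\le2F^*$.

Consider a job that is running in step 3. If $a_j=p_j/\eta^e$, it runs for at most $\eta\eta^eF^e$ time. Otherwise it runs at speed $s_1$, for a time no longer than the next value of $F^e$. Thus $\omega$ is at most $\eta\eta^eF^e$ plus the next value of $\Lambda$. Both $\eta^eF^e$ and $\Lambda$ at least double between calls. The sum is therefore $O(\eta^2\log2\eta)F^*$. □

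**Corollary 12** (Robustness with preemption). *There is a deterministic preemptive algorithm that does not know $\eta$ and is $O(\min\{\eta^2\log2\eta,\,L\})$-competitive.*

*Proof.* Define $\eta_0\ge1$ by $\eta_0^2\log2\eta_0=L$. Run Algorithm 3 until a job completes with $\eta_j>\eta_0$, or receives $\eta_0p_j$ work without completing. Either event shows that $\eta>\eta_0$. Until then, the preceding bounds also hold with $\eta_0$ in place of $\eta$, so all flow times and ages are $O(L)F^*$. If the event occurs, delay all remaining jobs by the age of the oldest one, and switch to FIFO. By Theorem 7, this adds at most $20LF^*$. □

## Lower Bounds

Each proof constructs a random instance with $F^*=1$. By Yao's principle, it suffices to fix a deterministic algorithm that finishes all jobs.

We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form of (Massart 1990). If $\Phi$ is the empirical distribution function of $n$ independent uniform points in $[0,1]$, then $\Pr[\sup_x|\Phi(x)-x|>\varepsilon]\le2e^{-2n\varepsilon^2}$. Integrating gives
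$$\mathbb E\sup_x|\Phi(x)-x|\le1.5/\sqrt n.\tag{6}$$

A *random batch* consists of $n$ labelled jobs with a common release time and a common prediction. The *types* $1,\dots,n$ are assigned to them by a uniformly random bijection, independently of other batches. Type $i$ has size $x_i$, where $x_1\ge\dots\ge x_n$. The *$i$-th order* lists the types $1,\dots,i$ by the time at which they have received $x_i$ work, with ties broken by label. Let $\pi_i$ be the position of type $i$ in this order.

**Lemma 13** (Orders in a random batch). *For any deterministic preemptive algorithm:*

*(a) The variables $\pi_i$ are independent and uniform on $\{1,\dots,i\}$, and each $i$-th order is a uniformly random permutation.*

*(b) Fix two subsets of $\{1,\dots,i\}$, each of size at least $K$. Let $\delta$ be the largest difference between the fractions of the two sets contained in a prefix of the $i$-th order. Then $\mathbb E\delta\le3/\sqrt K$.*

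*Proof.* Fix all other batches. From $(\pi_1,\dots,\pi_n)$ we can recover the assignment by simulating the algorithm. Among the jobs not already identified as having a type above $i$, the $\pi_i$-th to reach $x_i$ has type $i$. Equal sizes are treated in decreasing order of $i$. There are $n!$ assignments and $n!$ possible vectors, so this correspondence is a bijection. Likewise, $(\pi_{i+1},\dots,\pi_n)$ and the $i$-th order together determine the assignment and have $n!$ possible values. This proves (a).

For (b), generate the uniform order by sorting independent uniform points, and apply (6) to each set. □

The first construction repeats a batch whose sizes equal the speeds, as in the makespan bound of (Shmoys, Wein, and Williamson 1995). To keep up with this stream, an algorithm must hold many jobs at every scale of progress. A count in the manner of Little's law (Little 1961) turns this into a constant delay per scale. Lemma 13 shows that the largest jobs cannot avoid these delays.

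**Theorem 14** (Lower bound for every speed vector). *For every speed vector, every randomized preemptive non-clairvoyant algorithm has competitive ratio $\Omega(L)$, with an absolute implied constant.*

*Proof.* We may assume that $L$ is large. Put $n=\lfloor L/2\rfloor-1$ and $T=n/10$. Let $K=k_0<\dots<k_{n+1}$ be the last $n+2$ indices of a sequence that defines $L$. Then $K\ge2^n$.

Choose an integer $H>10Ts_1/s_m$. At each time $0,\dots,H-1$, release a random batch with sizes $s_1,\dots,s_m$. Clearly $F^*=1$. Assume that $F_{\max}\le T$.

Within a batch, let $\tau_{i,k}$ be the age at which type $i\le k$ has received $s_k$ work. Define
$$\bar a_t=\frac1K\sum_{i\le K}\tau_{i,k_t},\qquad \bar b_t=\frac1{k_t}\sum_{i\le k_t}\tau_{i,k_{t+1}},\qquad \bar c_t=\frac1{k_t}\sum_{i\le k_t}\tau_{i,i}.$$
All three lie in $[0,T]$, and $\bar a_t$ is non-increasing in $t$.

*Step 1: each scale causes a constant delay.* Fix $1\le t\le n$. Write $k=k_t$ and $\lambda=s_{k_{t+1}}\le s_k/2$. Let $\nu(\tau)$ count the unfinished jobs of type at most $k$, over all batches, that have received at least $\lambda$ work. Concavity gives $S(\nu)\le S(k)+s_k(\nu-k)$. Hence
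$$H(S(k)-k\lambda)\le\int_0^{H+T}S(\nu)\,d\tau\le(H+T)(S(k)-ks_k)+s_k\int\nu\,d\tau .$$
The last integral is $k$ times the sum of $\bar c_t-\bar b_t$ over the batches. The average of $\bar c_t-\bar b_t$ over the batches is therefore at least
$$\frac12-\frac{Ts_1}{Hs_m}>\frac25.\tag{7}$$

*Step 2: the largest jobs are no faster than the others.* Apply Lemma 13(b) to $\{1,\dots,K\}$ and $\{1,\dots,k_t\}$ in the $k_{t+1}$-th order. Integrating over ages in $[0,T]$ gives
$$\bar b_t\ge\bar a_{t+1}-\delta_tT,\qquad \mathbb E\delta_t\le3/\sqrt K.\tag{8}$$

Next let $I=\{k_{t-1}+1,\dots,k_t\}$, so that $|I|\ge K$. For $i\in I$, let $X_i$ count the types in $\{1,\dots,K\}$ that precede $i$ in the $i$-th order. Put
$$\delta_t'=\max_{v\in\{0,\dots,K\}}\left(\frac vK-\frac{|\{i\in I:X_i<v\}|}{|I|}\right).$$
Once $v$ of the types $1,\dots,K$ have received $s_{k_{t-1}}$ work, every type $i\in I$ with $X_i<v$ is complete. Integrating over ages gives
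$$\frac1{|I|}\sum_{i\in I}\tau_{i,i}\le\bar a_{t-1}+\delta_t'T.\tag{9}$$

To bound $\delta'_t$, put $Y_i=(\pi_i-\xi_i)/i$, where the $\xi_i$ are fresh independent uniform points of $[0,1]$. By Lemma 13(a), the $Y_i$ are independent and uniform. Given $\pi_i$, the variable $X_i$ is hypergeometric, with mean $K(\pi_i-1)/(i-1)$ and variance at most $K/4$. Both $Y_i$ and $(\pi_i-1)/(i-1)$ lie in $[(\pi_i-1)/i,\pi_i/i]$. Thus $\mathbb E|X_i/K-Y_i|\le1.5/\sqrt K$.

Let $\varepsilon=K^{-1/4}$. If $Y_i<v/K-\varepsilon$ and $|X_i/K-Y_i|\le\varepsilon$, then $X_i<v$. Markov's inequality and (6) give
$$\mathbb E\delta_t'\le\varepsilon+1.5\varepsilon+1.5/\sqrt K\le4K^{-1/4}.$$
The variables $\delta_t$ and $\delta'_t$ are defined on every execution, and their expectations are unconditional.

*Step 3: the delays add up.* Put $z_t=\max\{\bar c_t,\bar a_t\}$. Since $k_{t-1}\le k_t/2$ and $\bar a_t\le \bar a_{t-1}\le z_{t-1}$, inequality (9) gives
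$$z_t\le\tfrac12(z_{t-1}+\bar a_{t-1})+\delta_t'T .$$
Summing yields $\sum_{t=1}^n\bar c_t\le T+\sum_{t=0}^{n-1}\bar a_t+2T\sum_t\delta_t'$. With (8),
$$\sum_{t=1}^n(\bar c_t-\bar b_t)\le3T+T\sum_{t=1}^n(\delta_t+2\delta_t').$$
The last sum has expectation at most $11n2^{-n/4}\le1/2$. With probability at least $1/2$, its average over the batches is at most $1$. The average of the left side is then at most $4T=2n/5$, contradicting (7). Hence $F_{\max}>T$ with probability at least $1/2$. □

We next show that Theorem 11 is optimal up to its logarithmic factor, even if restarts are allowed.

**Theorem 15** (Lower bound with restarts). *For every $m\ge2$ and $\eta>1$, there are speeds on which every randomized algorithm with restarts has ratio at least $\eta^2/3$ on instances with error $\eta$.*

*Proof.* Put $\mu=\eta^2$, $s_1=\mu$ and $s_2=1$. Give all other machines speed below $1/\mu$. At each time $0,\dots,H-1$, release a random batch with a large job of size $\mu$ and a small job of size $1$. Both have prediction $\eta$.

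For each batch, consider the first uninterrupted run that performs one unit of work on one of its jobs, breaking ties by machine index. Call the batch *bad* if this run has the small job on $M_1$, or the large job on another machine. The two jobs are indistinguishable until then, so the batch is bad with probability $1/2$. By Markov's inequality, at least $H/4$ batches are bad with probability at least $1/3$.

Suppose $F_{\max}<\mu$. Then everything finishes by $H+\mu$, and only $M_1$ and $M_2$ ever perform a full unit of work on a job. All large jobs complete on $M_1$, which takes $H$ time. So $M_1$ completes at most $\mu^2$ small jobs. The other small jobs occupy $M_2$ for at least $H-\mu^2$ time, leaving it at most $\mu+\mu^2$ time for large jobs. There are thus at most $\mu+2\mu^2$ bad batches. For $H>4(\mu+2\mu^2)$, we get $F_{\max}\ge\mu$ with probability at least $1/3$. □

In particular, without predictions or preemption, the ratio cannot be bounded by any function of $m$.

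The last construction hides the jobs of each speed class among the far more numerous jobs of the next slower class. Each class then inherits the delay of its predecessor and adds a constant to it.

**Theorem 16** (Lower bound with preemption and predictions). *For all $\eta\ge1$ and all sufficiently large $m$, there are speeds on which every randomized preemptive algorithm has ratio $\Omega(\min\{\eta,\log m/\log\log m\})$ on instances with error at most $\eta$.*

*Proof.* For an integer $P\ge1$, put $\mu=64P^2$, $R=8P+3$ and $K=36R^2P^2$. For $g=0,\dots,R$, take $m_g=K\mu^{2(R-g)}$ machines of speed $\mu^g$. Their total speed is $c_g=m_g\mu^g$, and all faster machines together have speed at most $2c_g/\mu$. This uses $(2P)^{O(P)}$ machines. Any number of further machines of speed $1$ may be added.

Phase $g$, for $0\le g<R$, releases a random batch at each time $gP,\dots,(g+1)P-1$. The batch has $m_g$ jobs of size $\mu^g$ and $m_{g+1}$ jobs of size $\mu^{g+1}$. All its predictions are $8P\mu^g$. Thus $F^*=1$ and the error is $8P$. We show that $F_{\max}>P$ with probability at least $1/2$. The theorem follows by taking the largest $P$ that $\eta$ and $m$ permit, and is trivial if there is none.

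Apply Lemma 13(b) to the two size classes of each batch, in the order in which its jobs reach the smaller size. Let $\Delta_g$ be the sum of the resulting differences over phase $g$. Then $\mathbb E\sum_g\Delta_g\le3RP/\sqrt K=1/2$. It suffices to derive a contradiction from $\sum_g\Delta_g\le1$ and $F_{\max}\le P$.

For $g\ge1$, let $c_gw_g(t)$ be the work done by time $t$ on jobs of size $\mu^g$. Let $m_gn_g(t)$ be the number of these jobs completed by $t$. Define the *lag*
$$d_g(t)=t-(g-1)P-w_g(t),$$
and put $\theta_g=(g+1)P-1$.

*Lag persists.* There are at most $2Pm_g$ jobs of size $\mu^g$, and each receives at most $P\mu^{g-1}$ work from slower machines. For $t\le t'\le t+2P$, it follows that
$$d_g(t')\ge d_g(t)-\frac{4P+2P^2}{\mu}\ge d_g(t)-\frac6{64}.\tag{10}$$
Since $d_1(0)=0$, we have $d_1(\theta_1)\ge-1/8$.

*Lag grows from class to class.* Let $1\le g<R$ and $\theta=\theta_g$. Consider a job of size $\mu^g$ that completes in $(\theta,\theta+\frac12]$. At least half of its work was done either before $\theta$, or during this interval on machines faster than $\mu^g$. Summing over these jobs gives
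$$\tfrac12\bigl(n_g(\theta+\tfrac12)-n_g(\theta)\bigr)\le w_g(\theta)-n_g(\theta)+1/\mu .$$
By averaging, some $t\in\{\theta,\theta+\frac12\}$ satisfies
$$n_g(t)\le t-(g-1)P-d_g(\theta)-\tfrac14+1/\mu .$$

The jobs of phase $g-1$ are complete by $\theta$ and contribute $P$ to $n_g(t)$. Hence at most $m_{g+1}(n_g(t)-P+\Delta_g)$ of the larger jobs of phase $g$ have received $\mu^g$ work by $t$. The other larger jobs contribute at most $P/\mu$ to $w_{g+1}(t)$, and no later phase has begun. Therefore
$$d_{g+1}(t)\ge d_g(\theta)+\tfrac14-\frac{P+1}{\mu}-\Delta_g .$$
With (10), this gives $d_{g+1}(\theta_{g+1})\ge d_g(\theta_g)+\frac18-\Delta_g$.

Summing yields $d_R(\theta_R)\ge(R-2)/8-1>P-1$. But all $Pm_R$ jobs of size $\mu^R$ are complete by $\theta_R$, so $d_R(\theta_R)=P-1$. This is the required contradiction. □

## Conclusion

With preemption, the cost of unknown job sizes for maximum flow time on uniform machines is $\Theta(L)$ for every speed vector, and FIFO attains it. With restarts only, predictions turn an unbounded ratio into $\eta^2$, up to a logarithmic factor. In both models, any guarantee that is independent of the machines must grow polynomially in the error, whereas logarithmic growth suffices for the makespan.

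Three questions remain. We do not know whether the factor $\log2\eta$ in Theorem 11 is needed. With preemption, the best ratio in terms of $\eta$ alone lies between $\Omega(\eta)$ and $O(\eta^2\log2\eta)$. Finally, our upper bounds with predictions compare with the non-preemptive optimum, and it is open to extend them to the preemptive one.
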